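# Randomization and Asymptotic Optimality in Markov Decision Processes with Partial Observation

Claude

*Autonomous unpublished manuscript*

A strategy is asymptotically optimal if it is Blackwell ε-optimal for all ε > 0 at once.

We prove that a finite Markov Decision Process with partial observation may have such a strategy and no pure one, and that all such strategies may need $n-o(n)$ random bits in the first $n$ stages. When there are no signals, a pure one can always be replaced by a randomized stationary one, but it can also happen that such strategies exist and none is pure or stationary. Finally, a nondecreasing sublinear regret bound $\rho$ guarantees a pure asymptotically optimal strategy in every finite process if and only if $\sum\rho(n)/n^2<\infty$.

*Key words and phrases.* Blackwell optimality, MDP, partial observation, purification, stationary strategies.

## 1. Introduction

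A decision maker who faces no opponent normally gains nothing by randomizing. In a finite Markov Decision Process (MDP), Blackwell [1] showed that one pure stationary strategy is optimal for all discount factors near one. For finite MDPs with partial observation (p.o.), Rosenberg, Solan and Vieille [8] showed that Blackwell ε-optimal strategies exist for each $\varepsilon>0$, and Venel and Ziliotto [13] showed that they can be taken pure. They can even be taken to have finite memory [3]. At $\varepsilon=0$, it is observed in [8] that if some strategy is Blackwell zero-optimal, then so is a pure one. Pure strategies also suffice for maximizing the probability of any measurable set of plays [2].

This paper concerns the notion that lies between $\varepsilon>0$ and $\varepsilon=0$: a single strategy that is ε-optimal for every $\varepsilon>0$. We call it *asymptotically optimal* (a.o.). Such a strategy need not exist, by an example of Gimbert ([12], Example 3.5). In the example of [8], Section 3, no pure stationary strategy is a.o., but there are two remedies: a pure strategy that is not stationary, and a stationary strategy that is not pure. We ask whether these remedies are available whenever an a.o. strategy exists.

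Both may fail, even together. For MDPs with no signals we determine all the implications, and find that the first remedy always yields the second, but not conversely. We then measure the need for randomization. We find the exact rate of convergence to the value that forces a pure a.o. strategy to exist. We also describe, up to a coding, the nonempty sets of laws on binary sequences that occur as the set of a.o. strategies of an MDP with no signals. One of them is the set of laws with maximal entropy rate.

The closest earlier work is that of Venel [12]. He proved that a pure a.o. strategy exists in every finite MDP with no signals and commuting transitions. He also gave a deterministic MDP with infinitely many states in which the value is attained only by randomizing. Likewise, it is classical that stationary strategies may be inadequate when the state space is countable [9]. Those examples use the freedom of an infinite state space. A finite MDP with no signals has linear and nonexpansive dynamics on a simplex, and this regularity is what makes both purity and stationarity available for each $\varepsilon>0$ ([8], Theorem 2). To our knowledge, neither failure had been shown for a finite MDP with p.o.

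Randomization helps because the horizon acts as an opponent. Suppose that every play must contain infinitely many stretches of low payoffs, each comparable in length to its whole past. By hiding them at random dates, the decision maker can still make each given horizon unlikely to suffer. This gap between expected and pathwise averages is familiar (see [13]). To make such stretches compulsory with finitely many states, we use equality tests from the theory of probabilistic automata, due to Freivalds [5] and to Nasu and Honda [7]. Rote [10] gives an account of both, and also uses a fixed automaton whose initial distribution carries the input.

Section 2 states the results. Section 3 gives a six-state example in which randomization is necessary. Section 4 develops the tests used in the other constructions. Section 5 deals with stationary strategies, and Section 6 with the amount of randomization.

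## 2. The model and the main results

An MDP with p.o. consists of finite sets $\Omega$, $A$, $S$ of states, actions and signals, a transition rule $q:\Omega\times A\to\Delta(S\times\Omega)$, a payoff function $r:\Omega\times A\to\mathbf R$, and the law $x_1$ of the first state $\omega_1$. At stage $n$ the decision maker picks $a_n$, and $(s_n,\omega_{n+1})$ is drawn from $q(\omega_n,a_n)$. He observes only his actions and the signals. The MDP is *rational* if $q$, $r$ and $x_1$ are rational.

A *strategy* $\sigma$ maps past actions and signals to $\Delta(A)$. It is *pure* if it never randomizes. It is *stationary* if its choice at stage $n$ depends only on the posterior $y_n\in\Delta(\Omega)$, the conditional law of $\omega_n$ given the past actions and signals. The MDP has *no signals* if $|S|=1$. In that case we identify a strategy with the law of its action sequence $\mathbf a\in A^{\mathbf N}$.

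Let $\gamma_n(x_1,\sigma)$ be the expected average payoff over $n$ stages, and $\gamma_\lambda(x_1,\sigma)$ the normalized payoff with discount factor $\lambda$. Let $v_n(x_1)$ and $v_\lambda(x_1)$ be their suprema over $\sigma$. By [8], Theorem 1 and Comment 1, $v_n$ and $v_\lambda$ have a common limit $v$ as $n\to\infty$ and $\lambda\to1$, and $v_n\to v$ uniformly on $\Delta(\Omega)$. We omit $x_1$ when it is fixed.

A strategy is Blackwell ε-optimal if $\gamma_n(\sigma)\ge v_n-\varepsilon$ for all large $n$, and $\gamma_\lambda(\sigma)\ge v_\lambda-\varepsilon$ for all $\lambda$ near one.

**DEFINITION 1.** A strategy $\sigma$ is *asymptotically optimal* if it is Blackwell ε-optimal for every $\varepsilon>0$. The *regret* of $\sigma$ is $R_n(\sigma)=n(v_n-\gamma_n(\sigma))$.

Cesàro and Abel convergence are equivalent for bounded sequences, by the Hardy–Littlewood theorem. Hence each of the conditions $\gamma_n(\sigma)\to v$, $\gamma_\lambda(\sigma)\to v$ and $R_n(\sigma)=o(n)$ is equivalent to asymptotic optimality.

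**THEOREM 1.** *For an MDP with no signals and a given initial distribution, consider the following statements.*

(a) *Some pure stationary strategy is a.o.*

(b) *Some pure strategy is a.o.*

(c) *Some stationary strategy is a.o.*

(d) *Some strategy is a.o.*

*Then* (a) ⇒ (b) ⇒ (c) ⇒ (d)*. Each of the three converses fails in some rational MDP with no signals.*

The next result locates the point at which purification breaks down.

**THEOREM 2.** *Let $\rho:\mathbf N\to(0,\infty)$ be nondecreasing, with $\rho(n)=o(n)$.*

(i) *If $\sum_n\rho(n)/n^2<\infty$, then every MDP with p.o. that has a strategy with regret $O(\rho(n))$ has a pure a.o. strategy.*

(ii) *If $\sum_n\rho(n)/n^2=\infty$, then some MDP with no signals has a strategy with regret $O(\rho(n))$ and no pure a.o. strategy.*

Call $\Phi:\{0,1\}^{\mathbf N}\to A^{\mathbf N}$ a *coding* if, for every $n$, the first $n$ terms of $\beta$ and the first $n$ terms of $\Phi(\beta)$ determine each other.

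**THEOREM 3.** *There are $\Omega$, $A$, $q$, $r$, with no signals, that have the following property. Let $f_k:\{0,1\}^{\mathbf N}\to[0,1]$, $k\ge1$, be continuous, and assume that the set of probability measures*

$$\mathcal M=\Big\{\mu:\ \int f_k\,d\mu\to0\Big\}$$

*is nonempty. Then there are an initial distribution $x_1$ and a coding $\Phi$ such that the a.o. strategies are exactly the images under $\Phi$ of the elements of $\mathcal M$.*

**THEOREM 4.** *There is a rational MDP with no signals in which a.o. strategies exist, and under each of them the Shannon entropy of $(a_1,\dots,a_n)$ is $n-o(n)$ bits.*

**COMMENT 1.** An increasing affine change of $r$ affects none of these statements. We assume $0\le r\le1$ in general arguments, and leave the payoffs of the examples unnormalized. The initial distributions in Theorem 2(ii) and Theorem 3 may be irrational.

**COMMENT 2.** No other sets can occur in Theorem 3. Given any MDP with no signals and any coding $\Phi$, the image of $\mu$ is a.o. if and only if $\int f_k\,d\mu\to0$, where $f_k(\beta)=v_k-\gamma_k(\Phi(\beta))$.

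**OPEN PROBLEMS.** Our examples rely on exact relations between transition probabilities. Does (d) imply (b) for almost every transition rule with a given support? And what is the least number of states for which this implication can fail?

## 3. An example

There are no signals. The states are $\omega^0,\omega^1,\omega^2,\omega^3$ and two absorbing states $+$ and $-$. The actions are $U,D,C$. The table gives the probability that the state does not change.

| | $\omega^0$ | $\omega^1$ | $\omega^2$ | $\omega^3$ |
|---|---|---|---|---|
| $U$ | 1 | 1/4 | 1 | 1/2 |
| $D$ | 1 | 1 | 1/4 | 1/2 |
| $C$ | 1/2 | 1/2 | 1/2 | 1/2 |

When the state changes under $C$, it goes from $\omega^1$ or $\omega^2$ to $-$, and from $\omega^3$ to $+$. Every other change leads to $+$ or $-$ with equal probabilities. (The states $\omega^1,\omega^2,\omega^3$ form a version of the equality test of [5].) The initial probabilities of $\omega^0,\dots,\omega^3$ are $\frac15,\frac15,\frac15,\frac25$, and

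$$r(\omega,a)=\mathbf 1_{a=U}+\mathbf 1_{\omega=+}-\mathbf 1_{\omega=-}-\mathbf 1_{\omega=\omega^0}.$$

Fix a sequence of actions, and let $i_n,j_n,k_n$ count the actions $U,D,C$ played before stage $n$. The posterior probabilities of $\omega^0,\dots,\omega^3$ at stage $n$ are

$$\frac{2^{-k_n}}5\big(1,\ 4^{-i_n},\ 4^{-j_n},\ 2\cdot2^{-i_n-j_n}\big).\tag{1}$$

Only $C$ changes $y_n[+]-y_n[-]$, so the expected payoff at stage $n$ is

$$\mathbf 1_{a_n=U}-\frac{2^{-k_n}}5-\sum_{m<n:\ a_m=C}\frac{2^{-k_m}}{10}\big(2^{-i_m}-2^{-j_m}\big)^2.\tag{2}$$

In particular, $v_n\le1$.

*Some strategy is a.o.* Let $J_1,J_2,\dots$ be independent, with $J_k$ uniform on $\{2^k,\dots,2^{k+1}-1\}$. The strategy $\sigma$ plays in blocks. Block $k$ consists of $2^{J_k}$ actions $U$, then $2^{J_k}$ actions $D$, then one action $C$.

The sum in (2) vanishes, and $k_n=\log_2\log_2n+O(1)$. An integer $j\ge2$ is one of the $J_k$ with probability at most $2/j$, and the corresponding actions $D$ come after stage $2^j$. The expected number of actions $D$ up to stage $n$ is therefore at most

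$$\sum_{2\le j\le\log_2n}2^{j+1}/j=O(n/\log n).$$

Hence $\gamma_n(\sigma)\ge1-O(1/\log n)$. Thus $v=1$, and $\sigma$ is a.o. with regret $O(n/\log n)$.

*Some stationary strategy is a.o.* By (1), the posterior $y_n$ determines $i_n,j_n,k_n$, and hence $n$. Let $\tau(y)$ be the conditional law under $\sigma$ of $a_n$ given $y_n=y$. As in [4], induction on $n$ shows that $(y_n,a_n)$ has the same law under $\tau$ and under $\sigma$. So $\tau$ is a.o.

*No pure strategy is a.o.* Suppose that the Cesàro means of (2) tend to 1. Then the frequency of $U$ tends to 1, the action $C$ is played infinitely often, and $i_m=j_m$ whenever $a_m=C$. The last two properties contradict the first.

Thus (c) does not imply (b).

## 4. Preliminaries

We now show how a finite MDP can impose prescribed rules on the action sequence.

**DEFINITION 2.** Let $L\subseteq A^{\mathbf N}$ and $\ell:A\to\{0,1\}$. An MDP with no signals *enforces $L$ with loss $\ell$* if, under every $\mathbf a\in A^{\mathbf N}$, the expected payoff at stage $n$ is

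$$1-\ell(a_n)-p_n(\mathbf a),$$

where $(p_n(\mathbf a))_n$ is nonnegative and convergent, and its limit is zero exactly when $\mathbf a\in L$.

**LEMMA 1.** *In such an MDP, $v_n\le1$. Moreover, $\gamma_n(\sigma)\to1$ if and only if $\mathbf P_\sigma(\mathbf a\in L)=1$ and $\mathbf E_\sigma\sum_{m\le n}\ell(a_m)=o(n)$.*

**PROOF.** The quantity $1-\gamma_n(\sigma)$ is the sum of the expected Cesàro means of $\ell(a_m)$ and of $p_m$. Both are nonnegative. By bounded convergence, the second tends to $\mathbf E_\sigma[\lim p_m]$. □

A *morphism* $h$ assigns to each action a finite, possibly empty, word over a finite alphabet $Z$. It acts on finite and infinite sequences by concatenation. Let $h,h'$ be morphisms, $u$ a finite word and $\zeta$ an infinite word. We use three kinds of conditions on $\mathbf a$.

- An *automaton condition* says that a given deterministic finite automaton, reading $\mathbf a$, never enters its absorbing state *error*.
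- An *equation* has the form $h(\mathbf a)=u\,h'(\mathbf a)$ or $h(\mathbf a)=\zeta$.
- A *local equation* refers to a distinguished *closing action*. Cut $\mathbf a$ after each closing action. The condition is that $h(w)=u\,h'(w)$ for every finite piece $w$ so obtained.

**LEMMA 2.** *A set $L$ defined by finitely many such conditions can be enforced with any loss $\ell$. The words $\zeta$ affect only the initial distribution. If there is no such word, the MDP is rational.*

**PROOF.** The state has one component for each condition. Given the actions, the components are independent, so the posterior is the product of their laws. Each component carries a *penalty*, which is a function of its state, and $r$ is $1-\ell(a)$ minus the sum of the penalties. It suffices that each expected penalty be nonnegative and convergent, with limit zero exactly when the condition holds.

*Automaton conditions.* The component is the automaton. The penalty is the indicator of *error*.

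*Equations* (compare [7, 10]). Identify $Z$ with $\{1,\dots,d\}$ and put $\kappa=d+2$. For a finite or infinite word $w$, set $[w]=\sum_iw_i\kappa^{-i}$. This map is injective: after padding finite words with zeros, a first difference at position $i$ contributes at least $\kappa^{-i}$, and all later positions together contribute less.

A *reader* has three states, *open*, *yes* and *no*, of which the last two are absorbing. On reading the letter $z$ in state *open*, it moves to *yes* with probability $z/\kappa$, stays with probability $1/\kappa$, and otherwise moves to *no*. After reading $w$ from *open*, it is in state *yes* with probability $[w]$.

The side $u\,h'(\mathbf a)$ is represented by a reader that has initially read $u$, and that reads $h'(a)$ when $a$ is played. The side $h(\mathbf a)$ is treated likewise. The side $\zeta$ is represented by a reader that starts in *yes* with probability $[\zeta]$, and in *no* otherwise.

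The component consists of four independent readers, two for each side. Let $X,X'$ be the indicators of *yes* for the left side, and $Y,Y'$ those for the right side. The penalty is $\Xi=(X-Y)(X'-Y')$. Its expectation is $(\mathbf EX-\mathbf EY)^2$, which converges to the squared difference between the numbers $[\,\cdot\,]$ of the two sides. This limit is zero exactly when the equation holds.

*Local equations.* Add two absorbing states $+$ and $-$ to the component just described. The penalty is now $1$ in state $-$, is $-1$ in state $+$, and is zero elsewhere. When the closing action is played and the component is not absorbed, the readers first make their usual move, which determines $\Xi\in\{-1,0,1\}$. The component then goes to $-$ with probability $(1+\Xi)/4$, goes to $+$ with probability $(1-\Xi)/4$, and is redrawn from its initial law with probability $1/2$.

After the pieces $w^1,\dots,w^t$, the expected penalty is

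$$\sum_{s\le t}2^{-s}\big([h(w^s)]-[u\,h'(w^s)]\big)^2,$$

which has the required properties. □

We record two features of this construction.

(P1) If an equation holds, and at least $m$ letters of each side have been read, then its expected penalty is at most $4^{-m}$. Here $\zeta$ counts as fully read.

(P2) If the first $t$ pieces satisfy a local equation, then the law of its component just after the $t$th closing action depends only on $t$.

For (P1), the two words read have a common prefix of length $m$. For (P2), the component has its initial law with weight $2^{-t}$, and the remaining mass is split equally between $+$ and $-$.

## 5. The case of stationary strategies

This section completes the proof of Theorem 1. The implications (a) ⇒ (b) and (c) ⇒ (d) are trivial. The example of [8], Section 3, shows that (b) does not imply (a), and our Section 3 shows that (c) does not imply (b). Two statements remain.

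**PROPOSITION 1.** *If an MDP with no signals has a pure a.o. strategy, then it has a stationary one.*

**PROOF.** Let $(a_n)$ be a pure a.o. strategy, with posteriors $(y_n)$. Let $G$ be the directed graph whose vertices are the $y_n$, with an edge $(y_n,a_n)$ from $y_n$ to $y_{n+1}$. Each vertex has at most $|A|$ outgoing edges. Give the edge $(y,a)$ the *cost*

$$v(x_1)-\sum_\omega y[\omega]r(\omega,a)\in[-1,1].$$

For a finite walk $W$, let $|W|$ be its number of edges, $c(W)$ its total cost, and $c(W)/|W|$ its *mean*. The first $n$ edges of the given play cost $o(n)$. We must find a Markov chain on $G$, started at $x_1$, whose first $n$ edges have expected cost at most $o(n)$.

Every vertex $y$ is reachable from $x_1$, so $v(y)\le v(x_1)$. A walk of length $m$ from $y$ costs at least $m(v(x_1)-v_m(y))$. Since $v_m\to v$ uniformly, for each $\delta>0$ there is $K_\delta$ such that

$$c(W)\ge-\delta|W|-K_\delta\qquad\text{for every finite walk }W.\tag{3}$$

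Repeating a closed walk and applying (3) shows that its cost is nonnegative. A *cycle* is a nonempty closed walk with no repeated vertex. A nonempty closed walk splits into cycles, so it contains a cycle whose mean is no larger than its own.

If some cycle has cost zero, we take a shortest path to it and then follow it forever. We may thus assume that all cycles have positive cost.

*Case 1. Each vertex occurs finitely often in $(y_n)$.*

We erase loops, as in [8], Section 5. Set $i_0=0$, let $i_k$ be the last $n$ with $y_n=y_{i_{k-1}+1}$, and put $z_k=y_{i_k}$. The $z_k$ are distinct, and the edges $(z_k,a_{i_k})$ form an infinite path $P$ from $x_1$. The stages $i_{k-1}+1,\dots,i_k-1$ form a possibly empty closed walk $L_k$ at $z_k$, which avoids $z_1,\dots,z_{k-1}$. If $P_k$ denotes the first $k$ edges of $P$, then

$$c(P_k)+\sum_{j\le k}c(L_j)=o(i_k),\qquad\sum_{j\le k}|L_j|=i_k-k.\tag{4}$$

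Suppose first that the means of the nonempty $L_k$ are bounded away from zero. Then (3) and (4) give $i_k-k=o(i_k)$, and hence $c(P_k)\le o(k)$. In this case we follow $P$.

Otherwise, choose inductively $k(1)<k(2)<\cdots$ so that $L_{k(l)}$ is nonempty, with mean at most $1/l$. Let $V_l$ be its set of vertices, and let $e(l)$ be the largest index with $z_{e(l)}\in V_l$. Since each vertex occurs finitely often, we can require that the $V_l$ be disjoint and that $k(l+1)>e(l)$.

The edges of $L_{k(l)}$ make $V_l$ strongly connected, and include a cycle of mean at most $1/l$. Select among them one *main* edge out of each vertex of $V_l$, so that the main edges lead to this cycle and then around it. A walk made of $m$ main edges costs at most $m/l+2|V_l|$. Put

$$D_l=k(l)+2\sum_{j\le l}|V_j|,\qquad\eta_l=\min\Big\{\frac1{l(2|V_l|+1)},\ \frac{2^{-l}}{D_{l+1}}\Big\}.$$

Outside the sets $V_l$, the chain follows $P$. At $y\in V_l$ it takes the main edge with probability $1-\eta_l$. With probability $\eta_l$ the stage is *exceptional*: the chain chooses uniformly among the edges of $L_{k(l)}$ out of $y$, together with the edge of $P$ if $y=z_{e(l)}$.

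Almost surely, this chain visits $V_1,V_2,\dots$ in turn, and leaves each of them for good after a finite time. Let $N_n$ be the number of these sets that it has left during the first $n$ stages. If stage $t$ is spent in $V_l$, put

$$\xi_t=1/l+(2|V_l|+1)\mathbf 1_{t\text{ is exceptional}},$$

and put $\xi_t=0$ otherwise. Cutting each stay at its exceptional stages shows that the first $n$ edges cost at most $D_{N_n+1}+\sum_{t\le n}\xi_t$.

Given that stage $t$ is spent in $V_l$, the expectation of $\xi_t$ is at most $2/l$. Hence $\mathbf E\xi_t\to0$. Leaving $V_l$ requires an exceptional stage, so $\mathbf P(N_n\ge l)\le n\eta_l$. Therefore

$$\frac1n\mathbf ED_{N_n+1}\le\frac{D_1}n+\sum_{l\ge1}D_{l+1}\min\{1/n,\eta_l\},$$

which tends to zero by dominated convergence. This settles Case 1.

*Case 2. Some vertex $z$ occurs infinitely often.*

The closed walks from the first visit to $z$ to the later visits have means tending to zero. So there is a sequence of cycles with means tending to zero, each contained in a closed walk through $z$.

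For a cycle $C$, let $M(C)\ge0$ be the largest cost of a walk along $C$ with at most $|C|$ edges. Applying (3) to the rest of the cycle gives $M(C)\le c(C)+\delta|C|+K_\delta$. Only finitely many cycles of a given length meet a given finite set $V$, and each has a positive mean. Hence, if infinitely many terms of our sequence meet $V$, then $|C|\to\infty$ and $M(C)/|C|\to0$ along these terms.

We can therefore choose inductively cycles $C_l$, and closed walks $W_l$ through $z$ that contain $C_l$, such that

$$\frac{c(C_l)}{|C_l|}\le2^{-l},\qquad M_l\,\frac{|C_l\cap V_{l-1}|}{|C_l|}\le2^{-l}.\tag{5}$$

Here $M_l=1+\max_{j\le l}M(C_j)$, the set $V_l$ now consists of all vertices of $W_1,\dots,W_l$ (with $V_0=\emptyset$), and $|C\cap V|$ is the number of vertices of $C$ in $V$.

Regard each occurrence of an edge in the list $C_1,W_1,C_2,W_2,\dots$ as a separate *arc*. Give an arc $\alpha$ the weight $F(\alpha)=1/|C_l|$ if it belongs to $C_l$, and $F(\alpha)=2^{-l}/(M_l|W_l|)$ if it belongs to $W_l$. At each vertex $y\in\bigcup V_l$, the entering arcs and the leaving arcs have the same total weight $F(y)$, which is finite by (5).

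The chain takes a shortest path from $x_1$ to $\bigcup V_l$, arriving at some vertex $y^*$. From then on, at $y$ it picks a leaving arc $\alpha$ with probability $F(\alpha)/F(y)$. The successive arcs $\alpha_1,\alpha_2,\dots$ form an irreducible Markov chain with invariant measure $F$. Each $C_l$ has weight one, so $F$ has infinite mass and the chain is not positive recurrent. Also, the law of $\alpha_1$ is at most $F/F(y^*)$. Thus

$$\mathbf P(\alpha_t=\alpha)\to0\quad\text{and}\quad\mathbf P(\alpha_t=\alpha)\le F(\alpha)/F(y^*).\tag{6}$$

A run of $m$ consecutive arcs of $C_l$ costs at most $m2^{-l}+M(C_l)$. Let $g(\alpha)=2^{-l}$ for the arcs of $C_l$, and $g(\alpha)=1$ for the arcs of the walks $W_l$. Let $g'(\alpha,\alpha')=M(C_l)$ if $\alpha'$ belongs to $C_l$ and $\alpha$ does not, and $g'=0$ otherwise. The cost of $\alpha_1,\dots,\alpha_n$ is then at most

$$\sum_{t\le n}\big(g(\alpha_t)+g'(\alpha_t,\alpha_{t+1})\big),\tag{7}$$

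plus $M(C_l)$ if $\alpha_1$ belongs to $C_l$. This last term has finite expectation by (5).

Clearly $\sum_\alpha F(\alpha)g(\alpha)<\infty$. We claim that $g'$ is also summable, when a pair of consecutive arcs meeting at $y$ has weight $F(\alpha)F(\alpha')/F(y)$. The pairs with a given first arc, or a given second arc, have total weight equal to the weight of that arc. Charge each pair with $g'>0$ to whichever of its two walks comes later in the list.

- A pair charged to $C_j$ has $g'\le M_j$ and meets at a vertex of $C_j\cap V_{j-1}$. By (5), these pairs contribute at most $2\cdot2^{-j}$.
- A pair charged to $W_j$ has $g'\le M_j$ and has its first arc in $W_j$. These pairs contribute at most $2^{-j}$.

This proves the claim. By (6) and dominated convergence, the expectation of the $t$th term of (7) tends to zero. The expected cost of $n$ edges is thus at most $o(n)$. □

In the next example, the decision maker must remember roughly how much time has elapsed, while the posterior repeatedly forgets it.

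**PROPOSITION 2.** *Some rational MDP with no signals has an a.o. strategy, but none that is pure and none that is stationary.*

**PROOF.** An action is a pair made of a *color* in $\{1,\dots,5\}$ and a *mark* in $\{\circ,\bullet\}$. A *segment* is a string of actions of one color, in which the last mark is $\bullet$ and all the others are $\circ$.

For $t\ge1$ and $0\le j\le2^t$, the *block* $B(t,j)$ consists of $2^{t+1}+j+1$ segments, of successive lengths $1,2,4,\dots$. The colors appear in increasing order, and the numbers of segments of colors $1,\dots,5$ are

$$2^t,\quad j,\quad j,\quad 2^t-j,\quad 1.\tag{8}$$

Let $L$ be the set of all sequences $B(1,j_1)B(2,j_2)\cdots$. Let $\ell=1$ on colors 1 and 2, and $\ell=0$ on the others.

*Step 1. Enforcing $L$.* The closing action is $(5,\bullet)$. We impose the following conditions.

First, an automaton that remembers the last action checks that the color does not change after a mark $\circ$, and decreases only after a closing action.

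Second, let $h_1$ map $(1,\bullet)$ to $\mathsf p$, map $(3,\bullet)$ and $(4,\bullet)$ to $\mathsf g$, map $(5,\bullet)$ to $\#$, and erase all other actions. Define $h_2$ in the same way, with $(2,\bullet)$ in place of $(3,\bullet)$. Let $\varphi$ double the letters $\mathsf p$ and $\mathsf g$, and fix $\#$. We impose the equations

$$h_i(\mathbf a)=\mathsf{ppgg}\#\,\varphi(h_i(\mathbf a)),\qquad i=1,2.$$

They hold exactly when both $h_i(\mathbf a)$ equal $\mathsf p^2\mathsf g^2\#\,\mathsf p^4\mathsf g^4\#\cdots$. Given the first condition, this means that there are infinitely many pieces, and that the $t$th piece has the color counts (8) for some $j$.

Third, let $h$ map each action to its mark. Let $h'$ erase the actions of color 5, and map any other action to $\circ\circ$ or $\circ\bullet$, according as its mark is $\circ$ or $\bullet$. We impose the local equation $h(w)=\bullet\,h'(w)$. For a piece with segment lengths $s_0,\dots,s_e$, it says that $(s_0,\dots,s_e)=(1,2s_0,\dots,2s_{e-1})$.

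These conditions define $L$, so Lemma 2 gives a rational MDP that enforces it. Along a sequence in $L$, *the posterior at the end of block $t$ depends only on $t$*. Indeed, the automaton has just read a closing action, the readers of the two equations have read words that depend only on $t$, and (P2) applies to the local equation.

Put $X_t=2^{2^{t+1}+j_t}$, and let $T_t$ be the last stage of block $t$. This block has length $2X_t-1$. The earlier blocks have total length at most $2^{3\cdot2^{t-1}+2}\le2X_t$. Hence

$$X_t\le T_t\le4X_t.\tag{9}$$

The losses in block $t+1$ occur in its first $2^{2^{t+1}+j_{t+1}}-1$ stages.

*Step 2. An a.o. strategy.* Let $j_1=0$, and let the increments $j_{t+1}-j_t$ be independent and uniform on $\{0,1\}$. Block $t+1$ then contains fewer than $2X_t$ losses, all after stage $X_t$. Therefore

$$\mathbf E\sum_{m\le n}\ell(a_m)\le3+2\sum_{i\le\log_2n}2^i\,\mathbf P(X_t=2^i\text{ for some }t).$$

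For each $i$, at most one $t$ is possible, and it tends to infinity with $i$. The largest atom of the binomial variable $j_t$ tends to zero, so the right side is $o(n)$. By Lemma 1, $v=1$ and this strategy is a.o.

*Step 3. Pure and stationary strategies.* Suppose that $\sigma$ is a.o., and is pure or stationary. By Lemma 1, its play lies in $L$ almost surely. The variables $j_t$ are independent. This is trivial if $\sigma$ is pure. If $\sigma$ is stationary, it holds because the posterior at the end of block $t$ does not depend on $j_1,\dots,j_t$.

Let $m_t\ge0$ be an integer median of $j_t$. Nonnegative integers cannot decrease forever, so $m_{t+1}\ge m_t$ for infinitely many $t$. For such a $t$, the event $\{j_t\le m_t\le j_{t+1}\}$ has probability at least $1/4$. Put $N=2^{2^{t+1}+m_t}$. On this event $T_t\le4N$ by (9), and the next $N-1$ stages are losses. Hence

$$\mathbf E_\sigma\sum_{m\le5N}\ell(a_m)\ge(N-1)/4$$

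for arbitrarily large $N$. This contradicts Lemma 1. □

Theorem 1 is proved.

**COMMENT 3.** Proposition 1 is false when signals are allowed. Add to the last example a signal that is an independent fair coin at each stage. The posteriors do not change, so no stationary strategy is a.o. But a pure strategy can use the signals to carry out Step 2.

## 6. The amount of randomization

We begin with purification.

**PROOF OF THEOREM 2(i).** Let $R_n(\sigma)=O(\rho(n))$. By Kuhn's theorem [6], $\sigma$ induces the same law on plays as some probability distribution $\pi$ over pure strategies. For a pure strategy $f$, put $d_n(f)=v_n-\gamma_n(f)\in[0,1]$. Then

$$\int\sum_n\frac{d_n(f)}n\,d\pi(f)=\sum_n\frac{R_n(\sigma)}{n^2}<\infty.$$

Fix $f$ with $\sum_nd_n(f)/n<\infty$. For $m\ge n$, both $|\gamma_m(f)-\gamma_n(f)|$ and $|v_m-v_n|$ are at most $(m-n)/n$. So if $d_n(f)\ge\delta>0$, then $d_m(f)\ge\delta/2$ for $n\le m\le(1+\delta/4)n$, and

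$$\sum_{m\ge n}d_m(f)/m\ge\delta^2/16.$$

This can hold for only finitely many $n$. Thus $d_n(f)\to0$, and $f$ is a.o. □

The remaining results rest on the fact that every closed set of sequences can be enforced. Let $B$ be a finite alphabet. A closed set $\Lambda\subseteq B^{\mathbf N}$ consists of the sequences that begin with none of the words in some finite or countable list of nonempty *forbidden* words. Given a map $b:A\to B$, a *lifting* is a map $\Psi:B^{\mathbf N}\to A^{\mathbf N}$ such that the $n$th action of $\Psi(b_1,b_2,\dots)$ depends only on $b_1,\dots,b_n$, and has image $b_n$ under $b$.

**PROPOSITION 3.** *Let $\Lambda\subseteq B^{\mathbf N}$ be closed, and let $\ell:B\to\{0,1\}$. There are a finite set $A$, a map $b:A\to B$, a lifting $\Psi$, and an MDP that enforces $\Psi(\Lambda)$ with loss $\ell\circ b$. One may require either of the following.*

(i) *The data $\Omega,A,q,r$ do not depend on $\Lambda$, and $\sum_np_n$ is bounded on $\Psi(\Lambda)$.*

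(ii) *The MDP is rational, provided that the forbidden words can be listed by an algorithm.*

**PROOF.** (i) The decision maker will have to recopy longer and longer prefixes of his sequence, and an automaton will compare the copies with the forbidden words.

The action at stage $n$ is a triple $(b_n,e_n,z_n)$, with $b_n,e_n\in B$. The letter $z_n$ specifies whether the stage is *flagged*, and also specifies an *instruction*, which is a map

$$\theta_n:\{\text{idle},\text{match}\}\times B\to\{\text{idle},\text{match},\text{error}\}.$$

We impose four conditions.

1. $z_1z_2\cdots=\zeta$.
2. The letters $e_n$ at flagged stages spell $b_1b_2\cdots$.
3. The letters $e_n$ at unflagged stages spell $e_1e_2\cdots$.
4. The automaton that starts at idle, and moves from $s$ to $\theta_n(s,e_n)$ at stage $n$, never reaches error.

The first three are equations and the last is an automaton condition. Only $\zeta$ will depend on $\Lambda$.

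Divide the stages into consecutive *rows* of lengths $1,2,3,\dots$, and let $\zeta$ flag the last stage of each row. Condition 3 then says that row $k+1$ of $(e_n)$, without its last letter, equals row $k$. Condition 2 says that row $k$ ends with $b_k$. Together they say that row $k$ is $b_1\cdots b_k$. So conditions 1–3 define a lifting $\Psi$.

Assign to each forbidden word $w$ its own row, of length at least $|w|$. The first $|w|$ instructions of that row compare it with $w$ letter by letter, using the state match to record agreement so far. They end in error if the row begins with $w$, and in idle otherwise. All other instructions leave the state unchanged. Condition 4 now says that $(b_n)\in\Lambda$, and Lemma 2 applies.

Along $\Psi(\Lambda)$, at least $\sqrt n-3$ letters of each side of each equation have been read before stage $n$. The bound on $\sum_np_n$ follows from (P1).

(ii) Under the assumption, $\zeta$ can be chosen computable. We replace condition 1 by the run of a machine that prints it.

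A *queue machine* has a finite control and a queue, which initially holds a word $u$. In control state $s$, it removes the first letter $x$ of the queue. As a function of $(s,x)$, it then appends a word $h'(s,x)$, changes its control state, and either prints a letter or pauses. Such a machine can simulate a Turing machine by rotating the contents of the tape through the queue (see [11]). So there is one whose queue is never empty and which prints $\zeta$, with pauses.

The action is now $(b_n,e_n,s_n,x_n)$, and $z_n$ is the output associated with $(s_n,x_n)$. When this output is a pause, we allow only one fixed value of $e_n$, and conditions 2–4 skip $e_n$ and $z_n$. The word $b_1b_2\cdots$ still includes all stages.

In place of condition 1, an automaton checks that $(s_n)$ starts at the initial control state and follows the control rule, and we impose the equation

$$x_1x_2\cdots=u\,h'(s_1,x_1)\,h'(s_2,x_2)\cdots.$$

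The true run satisfies these conditions, and it is the only sequence that does. Indeed, suppose that the first $n\ge0$ pairs $(s_i,x_i)$ are correct. The automaton forces $s_{n+1}$. The word $u\,h'(s_1,x_1)\cdots h'(s_n,x_n)$ has more than $n$ letters, because the queue is not empty, so the equation forces $x_{n+1}$.

The argument of (i) now applies, with rows formed from the stages that are not pauses. No infinite word appears in the conditions, so the MDP is rational. □

**PROOF OF THEOREM 2(ii).** Since $\rho$ is nondecreasing, the hypothesis gives $\sum_j2^{-j}\rho(2^j)=\infty$. Put $c_j=2^{-j}(\rho(2^j)-\rho(2^{j-1}))\ge0$. Then

$$\sum_{j=1}^Jc_j\ge\frac12\sum_{j=1}^J2^{-j}\rho(2^j)-\frac{\rho(1)}2\longrightarrow\infty.$$

We can therefore split $\mathbf N$ into finite intervals $I_1,I_2,\dots$ with $\sum_{j\in I_k}c_j\ge1$.

Take $B=\{0,1\}$ and $\ell(b)=b$. Call $(2^j,2^{j+1}]$ the $j$th *window*. Let $\Lambda$ be the set of sequences such that, for every $k$, there is $j\in I_k$ with $b_m=1$ throughout the $j$th window. This set is closed. Apply Proposition 3(i).

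For each $k$, draw $J_k\in I_k$ with probabilities proportional to $c_j$, so that $\mathbf P(J_k=j)\le c_j$. Let $b_m=1$ exactly on the windows $J_1,J_2,\dots$, and play the lifted sequence. Since $v_n\le1$, this strategy $\sigma$ satisfies

$$R_n(\sigma)\le n(1-\gamma_n(\sigma))\le\sum_{j\ge1:\,2^j<n}c_j2^j+O(1)\le\rho(n)+O(1).$$

In particular $v=1$. On the other hand, every sequence in $\Lambda$ has $b_1+\dots+b_n\ge n/2$ for infinitely many $n$. By Lemma 1, no pure strategy is a.o. □

**PROOF OF THEOREM 3.** Changing $f_k$ uniformly by at most $1/k$ does not change $\mathcal M$. So we may assume that $f_k$ depends only on the first $T_k$ coordinates, where $T_{k+1}\ge2(k+1)T_k$. For $\beta\in\{0,1\}^{\mathbf N}$, let $l_m(\beta)=1$ if

$$T_k<m\le T_k+T_kf_k(\beta)\quad\text{for some }k,$$

and $l_m(\beta)=0$ otherwise. Note that $l_m$ depends only on $\beta_1,\dots,\beta_{m-1}$. The sums $\Sigma_n=l_1+\dots+l_n$ satisfy

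$$\Sigma_{2T_k}\ge T_kf_k-1,\qquad\frac{\Sigma_n}n\le f_k+\frac1k\quad\text{for }T_k<n\le T_{k+1}.$$

Hence $\int\Sigma_n\,d\mu=o(n)$ if and only if $\mu\in\mathcal M$.

Take $B=\{0,1\}^2$, and let $\ell$ be the second coordinate. Let $\Lambda$ be the closed set of all sequences $(\beta_m,l_m(\beta))_{m\ge1}$. Apply Proposition 3(i), and let $\Phi(\beta)$ be the lifting of this sequence. Then $\Phi$ is a coding.

By Lemma 1, $\gamma_n(\sigma)\to1$ if and only if $\sigma$ is the image of some $\mu\in\mathcal M$. Since $\mathcal M$ is nonempty, $v=1$, and these are exactly the a.o. strategies. □

**PROOF OF THEOREM 4.** For $n\ge1$ and a nonempty set $Q\subseteq\{0,1\}^n$, put

$$f_{n,Q}(\beta)=\Big(1-\frac{\lceil\log_2|Q|\rceil}n\Big)\mathbf 1_{(\beta_1,\dots,\beta_n)\in Q}.$$

List these functions by increasing $n$, and carry out the proof of Theorem 3. No approximation is needed, and $l_m$ is computable from $m$ and $\beta_1,\dots,\beta_{m-1}$. We may therefore use Proposition 3(ii), which gives a rational MDP.

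Given $\mu$, let $H_n\le n$ be the entropy in bits of $(\beta_1,\dots,\beta_n)$, and let $\epsilon_n=\max_Q\int f_{n,Q}\,d\mu$. Thus $\mu\in\mathcal M$ if and only if $\epsilon_n\to0$. We claim that this is equivalent to $H_n/n\to1$.

Write $\mu(Q)$ for the probability that $(\beta_1,\dots,\beta_n)\in Q$. Conditioning on this event gives

$$H_n\le1+\mu(Q)\log_2|Q|+(1-\mu(Q))n.$$

Hence $H_n\le1+n-n\epsilon_n$, and $H_n/n\to1$ implies $\epsilon_n\to0$.

Conversely, fix $\delta\in(0,1)$, and let $Q$ be the set of words of length $n$ whose probability exceeds $2^{-(1-\delta)n}$. Then $|Q|\le2^{(1-\delta)n}$, so

$$(\delta-1/n)\,\mu(Q)\le\epsilon_n,\qquad H_n\ge(1-\mu(Q))(1-\delta)n.$$

Since $\delta$ is arbitrary, $\epsilon_n\to0$ implies $H_n/n\to1$. The claim is proved.

In particular, fair coin tossing belongs to $\mathcal M$, so a.o. strategies exist. Since $\Phi$ is a coding, under each of them $(a_1,\dots,a_n)$ has entropy $H_n=n-o(n)$. □

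**COMMENT 4.** Although randomization may be indispensable, the exact probabilities never matter. A distribution $\pi$ over pure strategies is a.o. if and only if $v_n-\gamma_n(f)\to0$ in $\pi$-probability. This property passes to every distribution that is absolutely continuous with respect to $\pi$. In particular, when no pure strategy is a.o., every a.o. distribution is nonatomic, and no lottery over countably many pure strategies attains the value.
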